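# Applying and inverting the Riemannian Hessian in linear time for tensors with fixed tensor-train or tree rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order optimization over tensors of order $d$, mode size $n$ and fixed tensor-train (TT) rank $r$ requires the Riemannian Hessian. Psenka and Boumal showed how to apply its curvature term in $O(d^2nr^3)$ operations, in addition to contractions with the Euclidean gradient. We reduce this to $O(dnr^3)$, extend the formula to every tree format, and prove that the resulting dependence on $d$ is optimal. We then show that the exact Hessian can also be *inverted* in time linear in $d$, provided the Euclidean derivatives have low rank, as they do for linear systems and eigenvalue problems. For operators of bounded TT rank, a Newton step and the inertia of the Hessian cost $O(dn^3r^6)$ operations, regardless of conditioning or definiteness. Finally, we find the sharp constant in the norm bound for the curvature term, which is below $\sqrt2$ for all $d$. As applications, we solve trust-region subproblems globally in time nearly linear in $d$, and we prove quadratic convergence of Newton's method with constants independent of $d$.

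## 1 Introduction

A tensor of size $n\times\cdots\times n$ and order $d$ has $n^d$ entries. If its TT ranks are at most $r$, it is described by $O(dnr^2)$ numbers. The format is used mainly when $d$ is large, so algorithms should preserve this linear growth.

The tensors of fixed TT rank $\mathbf r$ form a Riemannian submanifold $\mathcal M_{\mathbf r}$ of Euclidean space. The Riemannian Hessian of a function on $\mathcal M_{\mathbf r}$ is the projected Euclidean Hessian plus a correction for curvature. Psenka and Boumal [17] derived this correction as a sum of $d$ diagonal terms and $d(d-1)$ cross terms. They evaluate the cross terms in $O(d^2nr^3)$ operations.

Other authors avoid the correction. It is dropped in the approximate Newton method of [11], and in the Hessian products that [16] obtains in linear time by automatic differentiation. Second-order methods have also been developed for the Tucker format [9], for a quotient geometry of tree networks [20], and for the parameters of general networks [13]. The trust-region methods of [13, 17] and the recent Newton methods of [21] rely on Krylov iterations, whose number depends on conditioning. This matters, since [17] reports Hessian condition numbers up to $10^7$. A dense factorization removes that dependence, but costs $O(d^3n^3r^6)$.

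In this paper we replace the $d^2$ terms of [17] by two sweeps (Theorem 1) and prove a matching lower bound (Theorem 2). Our main result is a direct solver for the exact Hessian whose cost is linear in $d$ (Theorem 3). To our knowledge, no such solver was available on these manifolds. It builds on the stagewise Newton method of optimal control [6], extended to computational graphs in [18]. We show that the Riemannian Hessian, curvature included, has the structure that this method needs.

We also bound the size of the correction (Theorem 4). The curvature estimates for tensor trains in [4] and [2] have constants of order $d$ and $\sqrt d$. The optimal constant is $\sqrt{2(1-1/d)}$, a value previously found for rank-one tensors [3, 12].

We work with general trees, so the results also cover the hierarchical Tucker format. Operation counts refer to exact real arithmetic with sign tests. We do not study rounding errors, and we report no experiments.

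## 2 Tensor train and tree formats

Fix a tree on the vertices $[d]=\{1,\dots,d\}$, with $d\ge2$ and root $d$, numbered so that each vertex precedes its parent. Write $c\to k$ if $c$ is a child of $k$. Let $S_k\subseteq[k]$ consist of $k$ and its descendants.

Vertex $k$ carries a mode of size $n_k\ge1$. For $Z\in\mathbb R^{n_1\times\cdots\times n_d}$, the flattening $Z^{<k>}$ is the matrix whose rows are indexed by the modes in $S_k$ and whose columns are indexed by the others. Given positive integers $r_1,\dots,r_{d-1}$, let
$$\mathcal M_{\mathbf r}=\{X:\operatorname{rank}X^{<k>}=r_k\text{ for all }k<d\},$$
which we assume nonempty. The path $1\to2\to\cdots\to d$ gives the TT format. A binary tree with $n_k=1$ at the inner vertices gives the hierarchical Tucker format. We write $n=\max n_k$ and $r=\max r_k$.

Put $r_d=1$ and $m_k=n_k\prod_{c\to k}r_c$. A list $U$ of *cores* $U_k\in\mathbb R^{m_k\times r_k}$ defines a tensor $X=\tau(U)$ by
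$$E_k=I_{n_k}\otimes\bigotimes_{c\to k}X_{\le c},\qquad X_{\le k}=E_kU_k,\qquad \tau(U)=X_{\le d}. \tag{1}$$
The map $\tau$ is multilinear. Contracting the cores outside $S_k$ gives a matrix $X_{>k}$ such that
$$X^{<k>}=E_kU_kX_{>k}^\top,\qquad X_{>d}=1. \tag{2}$$

Every $X\in\mathcal M_{\mathbf r}$ has an *orthogonal* decomposition, meaning that $U_k^\top U_k=I$ for $k<d$. It is obtained by taking for $X_{\le k}$ any orthonormal basis of the column space of $X^{<k>}$. We always represent the base point $X$ in this way. For $k<d$, the eigenvalues of $G_k=X_{>k}^\top X_{>k}$ are then the squared nonzero singular values of $X^{<k>}$. We set
$$\sigma(X)=\min_{k<d}\sigma_{r_k}(X^{<k>}).$$

Costs are expressed through the largest core size $h$ and the cost $t_0$ of one sweep:
$$h=\max_k m_kr_k,\qquad t_0=\sum_{k}m_kr_k\Big(r_k+\sum_{c\to k}r_c\Big).$$
For tensor trains, $h\le nr^2$ and $t_0\le2dnr^3$.

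## 3 Smooth manifold structure

The set $\mathcal M_{\mathbf r}$ is an embedded submanifold (see [10, 19], and Appendix A for our class of trees). We equip it with the Euclidean metric. Norms of tensors and cores are Frobenius norms, and norms of linear and multilinear maps are operator norms.

Let $Q_k=I-U_kU_k^\top$ for $k<d$, and let $Q_d=I$. Each tangent vector at $X$ has a unique representation
$$V=\mathrm D\tau(U)[B]=\sum_k\tau(U_1,\dots,B_k,\dots,U_d),\qquad Q_kB_k=B_k. \tag{3}$$
We call the $B_k$ the cores of $V$. They are the matrices $\delta V_k^L$ of [17]. If $V'$ has cores $B'_k$, then
$$\langle V,V'\rangle=\sum_k\langle B_kG_k,B'_k\rangle. \tag{4}$$

The gradient of $\langle Z,\tau(U)\rangle$ with respect to $U_k$ is $C_k(U;Z)=E_k^\top Z^{<k>}X_{>k}$. By (4), the orthogonal projection $\mathcal P_XZ$ onto the tangent space has cores
$$F_k=Q_k\,C_k(U;Z)\,G_k^{-1}. \tag{5}$$

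Let $t_Z$ be the length of a division-free straight-line program that computes all $C_k(U;Z)$ for arbitrary cores $U$. For tensor trains, the usual left and right contractions give:

- $t_Z=O(d|\Omega|r^2)$ if $Z$ is supported on an index set $\Omega$;
- $t_Z=O(dnr\rho(r+\rho))$ if $Z$ has TT ranks at most $\rho$.

As a retraction we use $\Phi_X(V)=\tau(U+B)$.

## 4 Riemannian Hessian

Let $f$ be the restriction to $\mathcal M_{\mathbf r}$ of a smooth function $\bar f$ with Euclidean gradient $\partial\bar f$ and Hessian $\partial^2\bar f$. By [1],
$$\operatorname{Hess}f(X)[V]=\mathcal P_X\partial^2\bar f(X)[V]+\mathcal W(V,\partial\bar f(X)),\qquad \mathcal W(V,Z):=\mathcal P_X(\mathrm D_V\mathcal P_X)Z. \tag{6}$$

Our formula for the correction term $\mathcal W$ uses two operations on $\mathbb R^{m_k}=\mathbb R^{n_k}\otimes\bigotimes_{c\to k}\mathbb R^{r_c}$. For an $r_c\times r_c$ matrix $\Lambda$, the matrix $\Lambda^{[c]}$ acts as $\Lambda$ on the factor of $c$ and as the identity on the others. For an $m_k\times m_k$ matrix, $\operatorname{tr}_c$ traces out every factor except that of $c$. We also write
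$$\dot C_k(Z)=\tfrac{\mathrm d}{\mathrm dt}C_k(U+tB;Z)\big|_{t=0}.$$

**Theorem 1.** *Let $V$ and $\mathcal P_XZ$ have cores $B_k$ and $F_k$. From the leaves to the root, compute*
$$K_k=\sum_{c\to k}\Lambda_c^{[c]},\qquad \Lambda_k=U_k^\top K_kU_k+B_k^\top F_k. \tag{7}$$
*From the root to the leaves, starting with $G_d=1$ and $\Gamma_d=0$, compute for $c\to k$*
$$G_c=\operatorname{tr}_c(U_kG_kU_k^\top),\qquad \Gamma_c=\operatorname{tr}_c(U_k\Gamma_kU_k^\top+U_kG_kB_k^\top). \tag{8}$$
*Then $\mathcal W(V,Z)$ has cores*
$$W_k=\big(Q_k\dot C_k(Z)-F_k\Gamma_k\big)G_k^{-1}-Q_kK_kU_k. \tag{9}$$
*They can all be computed in $4t_Z+O(t_0)$ operations. For tensor trains this is $4t_Z+O(dnr^3)$.*

In TT completion, for example, an exact Hessian product costs $O(d|\Omega|r^2+dnr^3)$, the same order as a gradient.

The next result shows that little more can be gained. Let $\omega$ be the exponent of matrix multiplication over $\mathbb R$.

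**Theorem 2.** *Fix $n\ge2$. Let $r\ge2$, $\ell=\lceil\log_nr\rceil$ and $d\ge2\ell+2$. There is a tensor train $X$ with mode sizes $n$ and largest rank $r$ with the following property. Every division-free straight-line program, even one depending on $X$, that computes the cores of $\mathcal W(V,Z)$ from those of $V$ and of a tensor train $Z$ of ranks $3r$ uses at least*
$$\tfrac12\big(\lfloor d/2\rfloor-\ell\big)\,r^\omega$$
*multiplications. With fast matrix multiplication, Theorem 1 performs this task in $O(dr^{\omega+\varepsilon})$ operations, for every $\varepsilon>0$.*

We now turn to inversion. An operator $A=A_{\le d}$ has *ranks at most $R$* if it is given by a recursion
$$A_{\le k}^{\alpha}=\sum_{\alpha'}A_k^{\alpha,\alpha'}\otimes\bigotimes_{c\to k}A_{\le c}^{\alpha'_c},\qquad A_k^{\alpha,\alpha'}\in\mathbb R^{n_k\times n_k}, \tag{10}$$
where $\alpha$ and each $\alpha'_c$ take at most $R$ values, and $\alpha$ takes one value at the root.

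We call $\bar f$ *$R$-structured at $X$* if
$$\partial^2\bar f(X)=A+\sum_{j=1}^p\gamma_jZ_j\langle Z_j,\cdot\rangle,$$
where $A$ is symmetric with ranks at most $R$, and $\partial\bar f(X),Z_1,\dots,Z_p$ are given by decompositions of ranks at most $Rr_k$. We treat $p$ as a constant.

This covers quadratic functions with a low-rank operator and a low-rank linear term ($p=0$). It also covers the Rayleigh quotient of an operator of ranks $R-1$ ($p=2$). It is not useful for sparse completion, where $R$ may be as large as $|\Omega|$.

**Theorem 3.** *Suppose each vertex has at most $\Delta$ neighbors, for a constant $\Delta\ge2$, and $\bar f$ is $R$-structured at $X$. For any $\lambda\in\mathbb R$ and any tangent vector $Y$, one can compute in $O(dR^{\Delta+1}h^3)$ operations:*

1. *the numbers of positive, negative and zero eigenvalues of $\operatorname{Hess}f(X)+\lambda I$;*
2. *a solution of $\operatorname{Hess}f(X)[V]+\lambda V=Y$, whenever one exists.*

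*Each further right-hand side costs $O(dR^2h^2)$. For tensor trains, the two costs are $O(dR^3n^3r^6)$ and $O(dR^2n^2r^4)$.*

For bounded $R$, an exact Newton step in all cores at once thus has the same order of cost as one sweep of alternating least squares with dense local solves. The same computation decides whether a critical point has a positive semidefinite Hessian.

The size of the correction term does not grow with $d$.

**Theorem 4.** *For every tree, every $X\in\mathcal M_{\mathbf r}$, every tangent vector $V$ and every $Z$,*
$$\|\mathcal W(V,Z)\|\le\sqrt{2\big(1-\tfrac1d\big)}\ \frac{\|V\|\,\|Z-\mathcal P_XZ\|}{\sigma(X)}.$$
*The constant is attained for every tree and every uniform rank $r$, provided all $n_k>r$.*

Formula (9) and Theorem 4 are proved in Appendix B. The operation counts and Theorems 2 and 3 are proved in Appendix C.

## 5 Analysis of second-order methods

The method of [17] approximately minimizes the model
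$$m(V)=\langle\operatorname{grad}f(X),V\rangle+\tfrac12\langle V,\operatorname{Hess}f(X)[V]\rangle$$
over a ball $\|V\|\le\varrho$. Theorem 3 lets us minimize it globally, even when the Hessian is singular or indefinite.

**Corollary 5.** *In the setting of Theorem 3, let a positive number $\theta\ge\varrho\|\operatorname{grad}f(X)\|+\varrho^2\|\operatorname{Hess}f(X)\|$ be given, and let $0<\varepsilon<1/2$. A feasible $V$ whose model value is within $\varepsilon\theta$ of the minimum can be computed with $O(dR^{\Delta+1}h^3\log(dh/\varepsilon))$ operations and one square root.*

To bound the total cost of Newton's method, we also need the number of steps.

**Theorem 6.** *There is an absolute constant $c_0>0$, independent of $d$, the tree, the ranks and the mode sizes, with the following property. Let $X_*$ be a critical point of $f$ with $\|\operatorname{Hess}f(X_*)^{-1}\|\le1/\mu$, and put $\sigma=\sigma(X_*)$. Suppose $\|\mathrm D^j\bar f\|\le\beta_j$ for $j=1,2,3$ on the Euclidean ball of radius $\sigma/2$ around $X_*$. Set*
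$$\beta=\beta_3+\beta_2/\sigma+\beta_1/\sigma^2,\qquad\delta=c_0\mu/\beta.$$
*If $X\in\mathcal M_{\mathbf r}$ and $\|X-X_*\|\le\delta$, then the Newton iterate $X_+=\Phi_X\big(-\operatorname{Hess}f(X)^{-1}\operatorname{grad}f(X)\big)$ is well defined, lies in $\mathcal M_{\mathbf r}$, and satisfies*
$$\|X_+-X_*\|\le\frac{\|X-X_*\|^2}{2\delta}.$$

Orthogonality of the cores is restored after each step by a QR sweep of cost $O(t_0)$. Hence, for an $R$-structured problem on tensor trains and a starting point in this ball, the error falls below $\varepsilon\delta$ after
$$O\big(dR^3n^3r^6\log\log(1/\varepsilon)\big)$$
operations and square roots, not counting the evaluation of the Euclidean derivatives. The quantities $\mu$, $\sigma$ and $\beta_j$ may depend on $d$ in a given application, but the geometry adds no further dependence. Both results of this section are proved in Appendix D.

## Appendix A. Proofs for the tree format

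In this appendix, $V$ is any tensor of the form (3). We do not use the manifold structure.

### A.1 Preliminary identities

Let $V_{\le k}$, $V_{>k}$ and $E_k^V$ be the derivatives of $X_{\le k}$, $X_{>k}$ and $E_k$ along $U+tB$ at $t=0$. By (1),
$$V_{\le k}=E_k^VU_k+E_kB_k. \tag{11}$$
For tensor trains, the following lemma appears in [17].

**Lemma 7.** *For all $k$, $E_k^\top E_k=I$ and $E_k^\top E_k^V=0$. For $k<d$, $X_{\le k}^\top X_{\le k}=I$ and $X_{\le k}^\top V_{\le k}=0$.*

*Proof.* We use induction on $k$. The matrix $E_k^\top E_k$ is a Kronecker product of identities. The matrix $E_k^\top E_k^V$ is a sum of Kronecker products, each with a factor $X_{\le c}^\top V_{\le c}=0$. For $k<d$, (1) and (11) then give $X_{\le k}^\top X_{\le k}=U_k^\top U_k=I$ and $X_{\le k}^\top V_{\le k}=U_k^\top B_k=0$. ∎

### A.2 Nested projectors

As in [14], define orthogonal projectors $P_k$, for $k<d$, by $(P_kZ)^{<k>}=X_{\le k}X_{\le k}^\top Z^{<k>}$. They all fix $X$. They also commute. Indeed, for $j<k$, either they act on disjoint sets of modes, or $S_j\subset S_k$ and the range of $P_k$ lies in that of $P_j$.

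Set
$$\Pi_0=I,\qquad \Pi_k=P_1\cdots P_k\quad(k<d),\qquad\Pi_d=0,\qquad L_k=\Pi_{k-1}-\Pi_k.$$
The $L_k$ are mutually orthogonal projectors with sum $I$, and $\Pi_k=\sum_{j>k}L_j$.

The $k$th summand in (3) has flattening $E_kB_kX_{>k}^\top$. It is fixed by $P_j$ for $j<k$, because its cores in $S_j$ are those of $X$. If $k<d$, it is annihilated by $P_k$, because $U_k^\top B_k=0$. It therefore lies in the range of $L_k$, and
$$(L_kV)^{<k>}=E_kB_kX_{>k}^\top. \tag{12}$$
This proves (4) and the uniqueness in (3). It also gives $\|L_kV\|\ge\sigma(X)\|B_k\|$ for $k<d$.

**Lemma 8.** *Let $k<d$, and let $U'$ be cores with $U_j^\top U'_j=I$ for all $j<k$. Then*
$$\Pi_k\tau(U')=\tau(U_1,\dots,U_{k-1},\,U_kU_k^\top U'_k,\,U'_{k+1},\dots,U'_d).$$

*Proof.* By induction, $\Pi_{k-1}\tau(U')=\tau(U_1,\dots,U_{k-1},U'_k,\dots,U'_d)$. Since $S_k\subseteq[k]$, its $k$th flattening is $E_kU'_kT^\top$, where $T$ does not involve core $k$. By Lemma 7, multiplying by $X_{\le k}X_{\le k}^\top$ gives $E_kU_kU_k^\top U'_kT^\top$. ∎

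### A.3 Estimates for the retraction

**Lemma 9.** *Write $\sigma=\sigma(X)$ and $\Phi=\Phi_X$.*

*(a) For all $V$, including those with complex cores, $Y=\Phi(V)$ satisfies*
$$\|L_k(Y-X-V)\|\le\sigma^{-1}\|L_kV\|\,\|\Pi_k(Y-X)\|\qquad(k\in[d]), \tag{13}$$
$$\|Y-X-V\|\le\sigma^{-1}\|V\|\,\|Y-X\|. \tag{14}$$

*(b) If $V$ is real and $\|V\|\le\sigma/4$, then $\Phi(V)\in\mathcal M_{\mathbf r}$, $\|\Phi(V)-X\|\le2\|V\|$, and $\|\mathrm D^j\Phi(V)\|\le(4j)^j\sigma^{1-j}$ for all $j\ge1$.*

*(c) If $Y\in\mathcal M_{\mathbf r}$ and $\|Y-X\|\le\sigma/2$, then $Y=\Phi(V)$ for some real $V$ with $\|V\|\le2\|Y-X\|$.*

*Proof.* (a) Let $k<d$. Lemma 8 gives $\Pi_kY=\tau(U_1,\dots,U_k,U_{k+1}+B_{k+1},\dots,U_d+B_d)$. The corresponding decomposition of $\Pi_{k-1}Y$ differs only in core $k$. Hence there is a matrix $T_k$ with
$$(\Pi_kY)^{<k>}=X_{\le k}T_k^\top,\qquad(L_kY)^{<k>}=E_kB_kT_k^\top.$$
The first identity gives $\|T_k-X_{>k}\|=\|\Pi_k(Y-X)\|$. The second, together with (12) and $L_kX=0$, gives
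$$\big(L_k(Y-X-V)\big)^{<k>}=E_kB_k(T_k-X_{>k})^\top.$$
Since $\|B_k\|\le\|L_kV\|/\sigma$, this proves (13) for $k<d$. For $k=d$ we have $L_dY=\Pi_{d-1}Y=X+L_dV$ and $L_dX=X$, so the left side of (13) is zero. Squaring (13) and summing over $k$ gives (14). Each step remains valid for complex $B$, with Hermitian norms.

(b) On the complex ball $\|V\|\le\sigma/2$, (14) gives $\|\Phi(V)-X\|\le2\|V\|\le\sigma$. Now let $V$ be real with $\|V\|\le\sigma/4$. The flattenings of $\Phi(V)$ have ranks at most $r_k$. They are within $\sigma/2$ of those of $X$, so their ranks equal $r_k$.

For unit vectors $V_1,\dots,V_j$, the polynomial map $z\mapsto\Phi(V+\sum_i z_iV_i)-X$ is bounded by $\sigma$ on the polydisc of radius $\sigma/(4j)$. Cauchy's estimate for $\partial_{z_1}\cdots\partial_{z_j}$ at the origin gives the derivative bound.

(c) Write $Y=\tau(U')$. We arrange $U_k^\top U'_k=I$ for $k=1,\dots,d-1$ in turn. Suppose this holds below $k$. Since $\|\Pi_kY-X\|\le\|Y-X\|<\sigma$, the $k$th flattening of $\Pi_kY$ has rank at least $r_k$. By Lemma 8, $U_k^\top U'_k$ is therefore invertible. Multiply $U'_k$ on the right by the inverse, and compensate in the parent core. This changes neither $Y$ nor the earlier cores.

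At the end, $B=U'-U$ satisfies the constraints in (3), so $Y=\Phi(V)$. The bound on $\|V\|$ follows from (14). ∎

The derivative $\mathrm D\Phi(0)$ is the inclusion of the space (3), so $\Phi$ embeds a small ball around $0$. By (b) and (c), the image of that ball is a neighborhood of $X$ in $\mathcal M_{\mathbf r}$. Thus $\mathcal M_{\mathbf r}$ is an embedded submanifold with tangent space (3).

## Appendix B. Proofs for the correction term

Throughout, $N=Z-\mathcal P_XZ$. We begin with the classical relation between the Weingarten map and the second derivative of a parametrization.

**Lemma 10.** *If $V$ and $V'$ have cores $B$ and $B'$, then $\langle V',\mathcal W(V,Z)\rangle=\langle N,\mathrm D^2\tau(U)[B,B']\rangle$.*

*Proof.* For small $t$, the point $X(t)=\tau(U+tB)$ lies in $\mathcal M_{\mathbf r}$, and $V'(t)=\mathrm D\tau(U+tB)[B']$ is tangent there. Differentiating $\mathcal P_{X(t)}V'(t)=V'(t)$ gives
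$$(\mathrm D_V\mathcal P_X)V'=(I-\mathcal P_X)\mathrm D^2\tau(U)[B,B'].$$
Take the inner product with $Z$, and use the symmetry of $\mathrm D_V\mathcal P_X$. ∎

**Proof of formula (9).** We have $\langle N,\mathrm D^2\tau(U)[B,B']\rangle=\sum_k\langle\dot C_k(N),B'_k\rangle$. With $Y=\mathcal P_XZ$, Lemma 10 and (4) give
$$W_k=Q_k\big(\dot C_k(Z)-\dot C_k(Y)\big)G_k^{-1}. \tag{15}$$
Define $Y_{\le k}$, $Y_{>k}$ and $E^Y_k$ as in A.1, using the cores $F_k$. We claim that the recursions (7) and (8) compute $G_k$ and the matrices
$$K_k=(E_k^V)^\top E_k^Y,\qquad\Lambda_k=V_{\le k}^\top Y_{\le k},\qquad\Gamma_k=X_{>k}^\top V_{>k}.$$

For (7), expand $(E_k^V)^\top E_k^Y$ as a sum over pairs of children $(c,c')$. A term with $c\ne c'$ contains the factor $V_{\le c}^\top X_{\le c}=0$. The term with $c=c'$ is $(V_{\le c}^\top Y_{\le c})^{[c]}$. This gives the first half of (7). The second half follows from (11) and Lemma 7.

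For (8), mark the matrices built from $U'=U+tB$ with a prime. The matrix $X_{>c}$ is the contraction of $U_k$ with $X_{>k}$ and with $X_{\le c'}$ for all siblings $c'$ of $c$. Consequently,
$$X_{>c}^\top X'_{>c}=\operatorname{tr}_c\!\big(U_k\,X_{>k}^\top X'_{>k}\,(\Theta U'_k)^\top\big),\qquad\Theta=\prod_{c'\to k,\ c'\ne c}(X_{\le c'}^\top X'_{\le c'})^{[c']}.$$
Lemma 7 gives $\Theta=I+O(t^2)$. The terms of order $0$ and $1$ in $t$ are the two halves of (8). This proves the claim.

Differentiating (2) along $F$ gives
$$Y^{<k>}=(E_k^YU_k+E_kF_k)X_{>k}^\top+E_kU_kY_{>k}^\top.$$
By Lemma 7,
$$\dot C_k(Y)=(E_k^V)^\top Y^{<k>}X_{>k}+E_k^\top Y^{<k>}V_{>k}=K_kU_kG_k+F_k\Gamma_k+U_kY_{>k}^\top V_{>k}.$$
The last term is annihilated by $Q_k$ if $k<d$, and is zero if $k=d$. Substituting into (15) and using $Q_kF_k=F_k$ gives (9). ∎

**Proof of Theorem 4.** Let $a_k=\|L_kV\|^2$, so that $\sum_k a_k=\|V\|^2$. Apply (13) to $tV$, divide by $t^2$, and let $t\to0$. This gives
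$$\tfrac12\|L_k\mathrm D^2\tau(U)[B,B]\|\le\sigma(X)^{-1}\|L_kV\|\,\|\Pi_kV\|.$$
Squaring and summing over $k$, we obtain
$$\sigma(X)^2\,\|\mathrm D^2\tau(U)[B,B]\|^2\le4\sum_{k<j}a_ka_j=2\Big(\|V\|^4-\sum_ka_k^2\Big)\le2\big(1-\tfrac1d\big)\|V\|^4.$$
By Lemma 10, $\mathcal W(\cdot,Z)$ is a symmetric operator with quadratic form $\langle N,\mathrm D^2\tau(U)[B,B]\rangle$. The bound follows.

For sharpness, consider the curve
$$X(t)=\sum_{a<r}e_a^{\otimes d}+(e_r+te_{r+1})^{\otimes d}$$
in $\mathcal M_{\mathbf r}$. Put $X=X(0)$, $V=X'(0)$ and $Z=X''(0)$. Then $\sigma(X)=1$, $\|V\|^2=d$ and $\|Z\|^2=2d(d-1)$.

The cores of $X$ vanish at mode index $r+1$. By (3), tangent vectors therefore vanish at entries with two indices equal to $r+1$, so $Z$ is normal. Differentiating $\mathcal P_{X(t)}X'(t)=X'(t)$ gives $\langle V,\mathcal W(V,Z)\rangle=\|Z\|^2$. This equals $\sqrt{2(1-1/d)}\,\|V\|^2\|Z\|$, which forces equality in the bound. ∎

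## Appendix C. Computational complexity analysis

We use two standard facts about division-free programs [8]. The outputs and one directional derivative can be computed together at four times the original cost. The gradient of a scalar output can be computed at a constant multiple of the original cost.

### C.1 Complexity of the correction term

The matrices $C_k$ and $\dot C_k(Z)$ cost $4t_Z$ operations in total. In (5) and (7)–(9), we never form an $m_k\times m_k$ matrix.

- The product $K_kU_k$ is computed one child at a time, in $O(m_kr_k\sum_cr_c)$ operations.
- Each partial trace has the form $\operatorname{tr}_c(U_kM^\top)$ with $M\in\mathbb R^{m_k\times r_k}$. After reshaping both factors to size $r_c\times(m_kr_k/r_c)$, it is one matrix product of cost $O(m_kr_kr_c)$.
- All other steps, including applying $Q_k$ and inverting $G_k$, cost $O(m_kr_k^2)$, since $r_k\le m_k$.

The sum over $k$ is $O(t_0)$. This completes the proof of Theorem 1. ∎

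### C.2 Proof of Theorem 2

For fixed $n$, the algorithm above consists of $O(d)$ sums, products and positive definite inversions of matrices of size $O(r)$. This includes the contractions with $Z$, and gives the upper bound.

For the lower bound, choose orthonormal vectors $u_1,\dots,u_r\in(\mathbb R^n)^{\otimes\ell}$ and put
$$X=\sum_au_a\otimes e_1^{\otimes(d-2\ell)}\otimes u_a.$$
Its ranks equal $r$ for $\ell\le k\le d-\ell$, and are at most $n^{\ell-1}<r$ elsewhere. Call the modes $\ell<k\le d-\ell$ *middle* modes, and view their cores as lists of $r\times r$ slices. There is an orthogonal decomposition in which every middle mode has $U_k(1)=I$, $U_k(i)=0$ for $i>1$, and $G_k=I$. The constraint in (3) then reads $B_k(1)=0$.

Let $s=\lfloor d/2\rfloor-\ell$ and $\mathcal K=\{\ell+1,\ell+3,\dots,\ell+2s-1\}$. Take arbitrary $r\times r$ matrices $M_k,M'_k$ for $k\in\mathcal K$. Let $V$ have slices $B_{k+1}(2)=M_k'^\top$ for $k\in\mathcal K$, and all other slices zero. Let
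$$Z=\sum_{k\in\mathcal K}\sum_{a,b}M_k(a,b)\,u_a\otimes w_k\otimes u_b,$$
where $w_k$ has the factor $e_2$ in modes $k$ and $k+1$, and $e_1$ in the other middle modes.

The tensor $Z$ has a TT decomposition of ranks $3r$ whose entries are constants or entries of the $M_k$. Its three blocks record whether the pair $e_2\otimes e_2$ has not begun, has begun, or is complete. Moreover, $Z$ is normal, because tangent vectors vanish at entries with two middle indices different from $1$. Lemma 10 gives
$$\langle V',\mathcal W(V,Z)\rangle=\sum_{k\in\mathcal K}\langle M_k,B'_k(2)B_{k+1}(2)\rangle=\sum_{k\in\mathcal K}\langle M_kM'_k,B'_k(2)\rangle.$$
By (4), $W_k(2)=M_kM'_k$ for $k\in\mathcal K$. The program thus computes $s$ independent matrix products.

Let $\rho$ be the tensor rank of this bilinear map. Its $sr^2$ outputs are linearly independent, so $\rho\ge sr^2>s$. Schönhage's asymptotic sum inequality [5, Ch. 15] states that $\rho>s$ implies $\rho\ge sr^\omega$. A program for a bilinear map of rank $\rho$ needs at least $\rho/2$ multiplications [5, Ch. 14]. ∎

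### C.3 Proof of Theorem 3

We need an elimination lemma that tolerates zero pivots. Results of this type hold for all graphs of small treewidth [7]. We include a proof of the case we use.

**Lemma 11.** *Let $\mathsf S$ be symmetric, with variables partitioned into groups $z_1,\dots,z_d$ of size at most $b$. Suppose two distinct groups are coupled only if their vertices are adjacent. In $O(db^3)$ operations one can find an invertible $\mathsf C$ such that $\mathsf C^\top\mathsf S\mathsf C$ is diagonal. The matrix $\mathsf C$ is given as a product of $d$ substitutions, each involving $O(b)$ variables.*

*Proof.* Process $k=1,\dots,d$ in order. The *active* variables at $k$ are $z_k$ and at most $b$ variables deferred by each child. We maintain the property that, when $k$ is processed, they are coupled only to each other and to the group $z_{k'}$ of the parent $k'$.

First diagonalize the form on the active variables by a congruence. Next, decouple each variable with a nonzero diagonal entry by completing the square. Among the other coefficients, this changes only the diagonal block of $z_{k'}$.

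The remaining active variables $w$ occur only in a term $2w^\top Tz_{k'}$. After a row reduction of $T$, at most $b$ of them occur at all. Defer those to $k'$. They are coupled only to $z_{k'}$, so the property is preserved.

At the root, the first diagonalization finishes the process. Each step involves at most $(\Delta+2)b$ variables and costs $O(b^3)$. ∎

By Sylvester's law, the lemma gives the inertia of $\mathsf S$. It also solves any consistent system with matrix $\mathsf S$ in $O(db^2)$ further operations. The Hessian itself generally couples all pairs of cores. We embed it in a larger matrix to which the lemma applies.

**Step 1: a polynomial with the same Hessian.** Choose a basis matrix $U_k^\perp$ for the range of $Q_k$, and write $B_k=U_k^\perp x_k$. Then $x=(x_1,\dots,x_d)$ is a system of linear coordinates on the tangent space. Let $Z=\partial\bar f(X)$, $N=Z-\mathcal P_XZ$ and $M=N-AX$. Define
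$$q(T)=\tfrac12\langle T,AT\rangle+\langle M,T\rangle+\tfrac12\sum_j\gamma_j\langle Z_j,T-X\rangle^2,\qquad\psi(x)=q(\tau(U+B)).$$
At $X$, the function $q$ has gradient $N$ and Hessian $\partial^2\bar f(X)$. By the chain rule, Lemma 10 and (6),
$$x^\top\nabla^2\psi(0)\,x=\langle V,\partial^2\bar f(X)[V]\rangle+\langle N,\mathrm D^2\tau(U)[B,B]\rangle=\langle V,\operatorname{Hess}f(X)[V]\rangle. \tag{16}$$

By (11), a tangent vector has a decomposition of ranks $2r_k$, with the matrices $[X_{\le k},V_{\le k}]$ in the role of $X_{\le k}$. The tensor $AX$ has one of ranks $Rr_k$. Hence $M$ has a decomposition of ranks at most $4Rr_k$, whose cores $M_k$ have $O(R^\Delta h)$ entries.

**Step 2: evaluation along the tree.** Let $\hat U=U+B$, and let $\hat X_{\le k}$ be the matrices (1) built from $\hat U$. Let $M_{\le k}$ and $(Z_j)_{\le k}$ be those built from the cores of $M$ and $Z_j$. Collect in a vector $y_k$ the matrices
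$$y_k^\alpha=\hat X_{\le k}^\top A_{\le k}^\alpha\hat X_{\le k},\qquad y_k^M=M_{\le k}^\top\hat X_{\le k},\qquad y_k^{Z_j}=(Z_j)_{\le k}^\top\hat X_{\le k}.$$
It has $O(Rr_k^2)=O(Rh)$ entries. By (1) and (10),
$$y_k^\alpha=\hat U_k^\top\Big(\sum_{\alpha'}A_k^{\alpha,\alpha'}\otimes\bigotimes_{c\to k}y_c^{\alpha'_c}\Big)\hat U_k,\qquad y_k^M=M_k^\top\Big(I\otimes\bigotimes_{c\to k}y_c^M\Big)\hat U_k,$$
and likewise for $Z_j$. Thus $y_k=\phi_k(x_k,(y_c)_{c\to k})$ for a polynomial map $\phi_k$ with $O(Rh)$ inputs. Since $\psi$ is a quadratic function of the entries of $y_d$, we redefine $\phi_d$ so that $y_d=\psi(x)$.

One evaluation of $\phi_k$ costs $O(R^\Delta h^2)$. The first formula needs at most $R^\Delta$ Kronecker products of size $m_k\times m_k$, followed by $O(Rm_k^2r_k)$ operations. In the second, apply the factors to $\hat U_k$ one at a time. Each multiplication then costs $O(R^\Delta hr)$, and $r\le h$.

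The same recursion evaluates $\langle Z,\tau(U)\rangle$. Its gradient gives $\mathcal P_XZ$ by (5), so the cores of $M$ can be formed in $O(dR^\Delta h^2)$ operations.

**Step 3: a sum of local quadratic forms.** All derivatives of the $\phi_k$ are taken at the arguments reached when $x=0$. Define
$$\pi_d=1,\qquad\pi_c=(\partial\phi_k/\partial y_c)^\top\pi_k\quad(c\to k),\qquad H_k=\nabla^2\langle\pi_k,\phi_k\rangle.$$
Computing $\mathrm D\phi_k$ and $H_k$ column by column costs as much as $O(Rh)$ evaluations of $\phi_k$. This is $O(R^{\Delta+1}h^3)$ operations per vertex.

Let $\eta_k$ and $\zeta_k$ be the first and second derivatives of $t\mapsto y_k(tx)$ at $0$, and put $\xi_k=(x_k,(\eta_c)_{c\to k})$. The chain rule gives
$$\eta_k=\mathrm D\phi_k\,\xi_k,\qquad\langle\pi_k,\zeta_k\rangle=\xi_k^\top H_k\xi_k+\sum_{c\to k}\langle\pi_c,\zeta_c\rangle.$$
Summing the second identity over the tree yields $x^\top\nabla^2\psi(0)x=\zeta_d=\sum_k\xi_k^\top H_k\xi_k$.

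By (4), $\lambda\|V\|^2$ is a sum of quadratic forms in the separate $x_k$, and we add these to the $H_k$. Let $\mathsf H$ be the matrix of the form $\langle V,(\operatorname{Hess}f(X)+\lambda I)V\rangle$ in the coordinates $x$. By (16),
$$x^\top\mathsf Hx=\sum_k\xi_k^\top H_k\xi_k\qquad\text{whenever }\eta_k=\mathrm D\phi_k\,\xi_k\text{ for all }k<d. \tag{17}$$

**Step 4: the larger matrix.** Now treat $\eta_1,\dots,\eta_{d-1}$ as free variables, and introduce multipliers $\nu_k$ of the same sizes. Let $\mathsf S$ be the matrix of the form
$$\mathsf s(x,\eta,\nu)=\sum_k\xi_k^\top H_k\xi_k+2\sum_{k<d}\nu_k^\top(\eta_k-\mathrm D\phi_k\,\xi_k).$$
Group the variables as $z_k=(\xi_k,\nu_k)$ for $k<d$, and $z_d=\xi_d$. The only terms coupling different groups are the $2\nu_k^\top\eta_k$, which join $k$ to its parent. So Lemma 11 applies with $b=O(Rh)$.

It remains to relate $\mathsf S$ to $\mathsf H$. The substitution $v_k=\eta_k-\mathrm D\phi_k\,\xi_k$ is unit triangular in $\eta$, hence invertible. By (17), there are matrices $\mathsf M_1,\mathsf M_2$ such that
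$$\mathsf s=x^\top\mathsf Hx+2v^\top(\nu+\mathsf M_1x+\mathsf M_2v).$$
Setting $\nu'=\nu+\mathsf M_1x+\mathsf M_2v$ gives $\mathsf s=x^\top\mathsf Hx+2v^\top\nu'$. These substitutions are used only in the analysis.

Hence $\mathsf S$ has the inertia of $\mathsf H$, plus $\dim\eta$ positive and $\dim\eta$ negative eigenvalues. This proves part 1.

For part 2, use (4) to write $\langle Y,V\rangle=g^\top x$. The substitutions leave $x$ unchanged. The $x$-components of the stationary points of $\frac12\mathsf s-g^\top x$ are therefore exactly the solutions of $\mathsf Hx=g$, and Lemma 11 finds one if one exists.

The total cost is $O(dR^{\Delta+1}h^3+dR^3h^3)=O(dR^{\Delta+1}h^3)$. Each further right-hand side costs $O(dR^2h^2)$. ∎

## Appendix D. Proofs for the second-order methods

### D.1 Proof of Corollary 5

We use a bisection variant of the method of Moré and Sorensen [15]. Rescale so that $\varrho=\theta=1$, and write $g$ and $H$ for the gradient and Hessian of the model.

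Call $\lambda\ge0$ *large* if $H+\lambda I\succ0$ and $V_\lambda=-(H+\lambda I)^{-1}g$ has norm at most $1$. One application of Theorem 3 tests this. The value $2$ is large. If $0$ is large, then $V_0$ is optimal. Otherwise, $O(\log(1/\varepsilon))$ bisection steps give $0\le\lambda_-<\lambda_+$ such that $\lambda_+$ is large, $\lambda_-$ is not, and $\kappa=\lambda_+-\lambda_-\le\varepsilon/3$.

We construct $u$ with
$$\|V_{\lambda_+}+u\|=1,\qquad\langle u,(H+\lambda_-I)u\rangle\le2\kappa.$$
The first condition implies $\|u\|\le2$.

*Case 1: $H+\lambda_-I\succ0$.* Then $\|V_{\lambda_-}\|>1$, so $u=t(V_{\lambda_-}-V_{\lambda_+})$ meets the first condition for some $t\in[0,1]$. The second holds because $(H+\lambda_-I)u=t\kappa V_{\lambda_+}$.

*Case 2: $H+\lambda_-I\not\succ0$.* Let $\mathsf H_j$ be the leading $j\times j$ block of the matrix $\mathsf H$ of C.3 with $\lambda=\lambda_-$. Step 4 applies to $\mathsf H_j$ after deleting the other coordinates of $x$. With $O(\log(dh))$ inertia computations, we find the first $j$ for which $\mathsf H_j\not\succ0$.

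Let $a$ be the last column of $\mathsf H_j$ without its last entry. The nonzero vector $x=(-\mathsf H_{j-1}^{-1}a,1,0,\dots,0)$ satisfies $x^\top\mathsf Hx\le0$, since this value is the Schur complement of $\mathsf H_{j-1}$ in $\mathsf H_j$. Take for $u$ a multiple of the corresponding tangent vector that meets the first condition.

In both cases we return $V=V_{\lambda_+}+u$. The function $\mathcal L(V')=m(V')+\frac{\lambda_+}2(\|V'\|^2-1)$ is at most $m$ on the unit ball, and is minimized at $V_{\lambda_+}$. Therefore
$$m(V)-\min_{\|V'\|\le1} m(V')\le\mathcal L(V)-\mathcal L(V_{\lambda_+})=\tfrac12\langle u,(H+\lambda_+I)u\rangle\le3\kappa\le\varepsilon.\qquad∎$$

### D.2 Proof of Theorem 6

We write $\lesssim$ for inequalities up to an absolute constant, and put $\epsilon=\|X-X_*\|$. By (6) and Theorem 4,
$$\mu\le\|\operatorname{Hess}f(X_*)\|\le\beta_2+\sqrt2\,\beta_1/\sigma\le\sqrt2\,\beta\sigma.$$
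So $\epsilon\le\sqrt2\,c_0\sigma$, and we may assume $\epsilon\le\sigma/100$. Singular values are $1$-Lipschitz, so $\sigma(X)\ge\sigma/2$.

Let $\Phi=\Phi_X$, and consider $g=f\circ\Phi$ on the ball $\|V\|\le\sigma/8$. By Lemma 9(b), $\Phi$ maps this ball into $\mathcal M_{\mathbf r}$, within distance $\sigma/2$ of $X_*$, and $\|\mathrm D^j\Phi\|\lesssim\sigma^{1-j}$ there for $j\le3$. The chain rule gives
$$\|\mathrm D^2g\|\lesssim\beta\sigma,\qquad\|\mathrm D^3g\|\lesssim\beta.$$

By Lemma 9(c), $X_*=\Phi(V_*)$ with $\|V_*\|\le2\epsilon$. Since $\nabla g(V_*)=0$ and $\nabla g(0)=\operatorname{grad}f(X)$, we get $\|\operatorname{grad}f(X)\|\lesssim\beta\sigma\epsilon$.

Put $H=\operatorname{Hess}f(X)$. By (6) and Lemma 10, $\nabla^2g(0)-H$ is the bilinear form $\langle\operatorname{grad}f(X),\mathrm D^2\Phi(0)[\cdot,\cdot]\rangle$, whose norm is $\lesssim\beta\epsilon$. Together with the bound on $\mathrm D^3g$, this gives
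$$\|\nabla^2g(tV_*)-H\|\lesssim\beta\epsilon\qquad(0\le t\le1). \tag{18}$$

Since $X_*$ is critical, $\nabla^2g(V_*)=J^*\operatorname{Hess}f(X_*)J$, where $J=\mathrm D\Phi(V_*)$ maps the tangent space at $X$ to the tangent space at $X_*$. These spaces have equal dimension, and $\|JV-V\|\lesssim(\epsilon/\sigma)\|V\|$ for all $V$. For small $c_0$, the singular values of $J$ are thus at least $1/2$, and those of $\nabla^2g(V_*)$ are at least $\mu/4$. Since $\beta\epsilon\le c_0\mu$, (18) shows that $H$ is invertible with $\|H^{-1}\|\le8/\mu$, again for small $c_0$.

Let $V=-H^{-1}\operatorname{grad}f(X)$. From
$$0=\nabla g(V_*)=\operatorname{grad}f(X)+\int_0^1\nabla^2g(tV_*)V_*\,\mathrm dt$$
we obtain
$$H(V-V_*)=\int_0^1\big(\nabla^2g(tV_*)-H\big)V_*\,\mathrm dt.$$
By (18), $\|V-V_*\|\lesssim\beta\epsilon^2/\mu$. For small $c_0$ this is at most $\epsilon$, so $\|V\|\le3\epsilon\le\sigma/8$. Hence $X_+=\Phi(V)$ lies in $\mathcal M_{\mathbf r}$, and
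$$\|X_+-X_*\|=\|\Phi(V)-\Phi(V_*)\|\le C\beta\epsilon^2/\mu$$
for an absolute constant $C$. Choosing $c_0\le1/(2C)$ completes the proof. ∎
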